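# Kernel-Induced Motion in Gaussian-Smoothed Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function-space trajectory optimizers perturb a mean trajectory with a Gaussian process and maximize the expected exponentiated objective. Smooth kernels are chosen in order to obtain calm motions. We ask whether this surrogate favors a robot at rest when nothing in the environment changes, and we answer the question for the standard stationary kernels, in continuous time and over long horizons. For a completely monotone kernel, no trajectory achieves a larger exponential rate than rest, in any dimension and any static environment. Suppose instead that the normalized kernel satisfies $1-k(t)=o(|t|)$ at zero and $k(t)=O(|t|^{-\beta})$ at infinity for some $\beta>1$. Then every sufficiently high dimension contains a static obstacle field in which a periodic trajectory is exponentially more likely to remain collision-free than every constant one. Consequently, rest is always optimal for a Matérn kernel exactly when $\nu\le1/2$, and for $e^{-|t|^\alpha}$ exactly when $\alpha\le1$. For the squared exponential kernel, the preference for motion survives small path-length and jerk penalties.

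## I. Introduction

Sampling is a standard way to optimize robot motions when costs come from a collision checker or a simulator. The planner adds correlated noise to a mean trajectory, scores the samples, and moves the mean toward the better ones. Park, Kim, Lee and Choi [1] formulate this procedure in function space. Their natural functional gradient ascends the surrogate

$$F(\mu)=\mathbb E\big[\exp\big(Nf(\mu+\varepsilon)\big)\big],\tag{1}$$

where $f=-\infty$ on infeasible trajectories and $\varepsilon$ is a Gaussian process. They use the squared exponential kernel, which makes each update a smooth deformation.

The kernel also has a second role. It defines the surrogate, and so it decides which trajectories are ranked highest. Smooth updates do not guarantee that this ranking favors economical motion. The simplest test is an environment whose obstacles and running reward do not depend on time. The original objective then gains nothing from motion. Is the same true of the surrogate?

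This paper shows that the answer depends on the kernel, in the direction opposite to the usual design rule. A large class of rough kernels never rewards motion at an exponential rate. Every kernel that is smoother than Brownian motion, and has mildly decaying correlations, does so in some high-dimensional environment.

We make three contributions. First, we prove that rest is optimal over long horizons for completely monotone kernels. Second, as our main result, we construct static environments that reward periodic motion for all kernels with $1-k(t)=o(|t|)$ and $k(t)=O(|t|^{-\beta})$, $\beta>1$. The construction works in every sufficiently high dimension, with either a smooth reward or obstacles alone. Third, we deduce the exact thresholds in Table I.

**Table I.** Long-horizon optimality of rest over all dimensions and static environments.

| Kernel family | Rest always optimal | Some environment rewards motion |
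|---|---|---|
| Matérn, parameter $\nu>0$ | $\nu\le1/2$ | $\nu>1/2$ |
| Powered exponential, $0<\alpha\le2$ | $\alpha\le1$ | $\alpha>1$ |
| Squared exponential, used in [1] | no | yes |

## II. Related Work

Correlated perturbations and Gaussian-process priors are established ways to obtain smooth robot motions [2], [3]. The exponential transform in (1) was analyzed in finite dimensions by Xu [4] and generalized in [5]. These works, like [1], localize stationary points near a unique optimizer when $N$ is large and the problem is fixed. Related free energies underlie path-integral control [6], where a high temperature can make a detour preferable to a narrow passage [7]. We fix the noise and the power parameter, let the horizon grow, and ask whether the surrogate prefers motion when there is nowhere to go.

In probability, optimality of staying put is known as the Pascal principle. It has been proved for a target among random-walk or Brownian traps [8]–[10], and a version for expected hitting times fails on some graphs [11]. For reversible diffusions, the growth rate in a time-periodic medium is at most the average of the frozen growth rates [12], [13]. All these results concern Markov noise. Our positive theorem is a non-Markov counterpart. Its proof applies the classical multiple-reflection argument of Osterwalder and Schrader [14]; see also [15].

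Our negative theorems draw on the theory of high Gaussian excursions. Adler, Moldavskaya and Samorodnitsky [16] express the cost of remaining above a high level as a minimum-norm problem and study its dual. Their examples already show that the most likely excursion can overshoot the level when the process is smooth. We prove a strict gap between remaining *above* a level and remaining *at* it, and turn that gap into an advantage for a moving mean. To pass from rewards to obstacles, we prove a version of the Poisson approximation for exceedances [17] that is uniform in the horizon. We know of no earlier result showing that smoothness of Gaussian noise destroys the optimality of rest.

## III. Preliminaries

### A. Static environments

Let $k:\mathbb R\to\mathbb R$ be continuous, even and positive definite, with $k(0)=1$. The $d$ coordinates of $\varepsilon$ are independent centered Gaussian processes with covariance $k(t-s)$. We assume that they have continuous paths, as they do for all kernels in Table I and under Assumption 1 below.

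A *static environment* consists of an open free space $\Omega\subset\mathbb R^d$ and a bounded continuous reward $r:\mathbb R^d\to\mathbb R$. For a continuous trajectory $\xi$ on $[0,T]$, set $f(\xi)=\int_0^Tr(\xi(t))\,dt$ if $\xi$ stays in $\Omega$, and $f(\xi)=-\infty$ otherwise. The surrogate is

$$F_T(\mu)=\mathbb E\big[e^{f(\mu+\varepsilon)}\big].$$

Any fixed noise scale $\sigma$ and power $N$ reduce to this case by rescaling space and reward. When $r=0$, the surrogate is the probability of avoiding collision, whatever the value of $N$.

### B. Rest and motion

We identify $x\in\mathbb R^d$ with the constant trajectory at $x$, and put

$$\Lambda(x)=\limsup_{T\to\infty}T^{-1}\log F_T(x),\qquad \Lambda_{\rm rest}=\sup_x\Lambda(x).$$

We say that *rest is optimal* if $\limsup_{T\to\infty} T^{-1}\log\sup_\mu F_T(\mu)=\Lambda_{\rm rest}$.

Let $\operatorname{Len}(\mu)$ be the path length on $[0,T]$. An environment *rewards motion* if there are a smooth periodic trajectory $\mu^\circ$ and constants $a<b$ and $c>0$ such that, for all $T\ge1$ and all continuous $\mu$,

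$$\log F_T(\mu)\le aT+c\operatorname{Len}(\mu)+c,\qquad \log F_T(\mu^\circ)\ge bT-c.\tag{2}$$

In that case rest is not optimal, since $\mu^\circ$ beats every constant by a factor of at least $e^{(b-a)T-2c}$. Moreover, every trajectory that scores at least as well as $\mu^\circ$, including every maximizer, has length at least $(b-a)T/c-2$.

### C. Gaussian inequalities

We use the following published facts [18]–[20]. In the first two, $Z$ is a centered Gaussian vector and $A,A'$ are symmetric convex Borel sets.

- **(G1)** *Anderson's inequality.* If $Z'$ is independent of $Z$, then $\mathbb P(Z+Z'\in A)\le\mathbb P(Z\in A)$.
- **(G2)** *Royen's correlation inequality.* If $A,A'$ are closed, then $\mathbb P(Z\in A\cap A')\ge\mathbb P(Z\in A)\,\mathbb P(Z\in A')$.
- **(G3)** *Concentration and Ehrhard's inequality.* Let $S$ be the almost surely finite supremum of a separable centered Gaussian family with variances at most $v$. Then $\log\mathbb Ee^{s(S-\mathbb ES)}\le s^2v/2$, and $u\mapsto\Phi^{-1}(\mathbb P(S\le u))$ is concave. Here $\Phi$ is the standard normal distribution function.
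- **(G4)** *Sudakov–Fernique comparison.* A continuous centered Gaussian process with $\mathbb E|z(t)-z(s)|^2\le C|t-s|$ has expected oscillation $O(\sqrt h)$ on intervals of length $h$.

## IV. Optimality of Rest under Completely Monotone Kernels

A kernel is *completely monotone* if $k(t)=\int e^{-s|t|}\varrho(ds)$ for a probability measure $\varrho$ on $[0,\infty)$.

**Theorem 1 (Optimality of rest).** *Let $k$ be completely monotone. In every static environment, the upper limit defining $\Lambda(x)$ is a limit, and*

$$F_T(\mu)\le e^{T\Lambda_{\rm rest}}$$

*for all $T>0$ and all continuous $\mu$. In particular, rest is optimal.*

No convexity or symmetry of the environment is needed. Proofs of all results are given in the appendix.

## V. Motion Induced by Smooth Kernels

The following assumption is in force throughout this section, except where a kernel family is named.

**Assumption 1.** We have $1-k(t)=o(|t|)$ as $t\to0$, and $|k(t)|\le C(1+|t|)^{-\beta}$ for some $\beta>1$.

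**Theorem 2 (Motion under a smooth reward).** *Under Assumption 1, for every sufficiently large $d$ there is a smooth, radial, compactly supported reward $r\ge0$ such that the environment $(\mathbb R^d,r)$ rewards motion. The rates in (2) are positive, and $b/a\to\infty$ as $d\to\infty$.*

The idea is to place the reward on a thin shell slightly inside the typical radius of the noise. Displacing the mean only increases the expected squared radius, so samples reach the shell only during rare dips of $|\varepsilon(t)|^2$. A smooth dip passes through the shell and overshoots it. A well-timed outward displacement of the mean cancels the overshoot and keeps the sample in the shell. The exponential weight allows these well-timed dips to dominate.

### A. One-sided and two-sided excursions

The process $|\varepsilon(t)|^2$ has correlation $\kappa=k^2$. Let $\mathcal K$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathbb R$, with norm $\|\cdot\|$. Write $|E|$ for Lebesgue measure, put $M=1/(4\|\kappa\|_1)$, and define

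$$J_+=\inf\big\{\|y\|^2-M\,|\{y\ge1\}|:\ y\in\mathcal K,\ \sup y\ge1\big\},$$

$$J(\theta,M')=\inf\big\{\|y\|^2-M'\,|\{|y-1|\le\theta\}|:\ y\in\mathcal K,\ \sup y\ge1-\theta\big\}.$$

These are the net costs of an excursion with and without cancellation of the overshoot.

**Lemma 1 (Strict excursion gap).** *There are $\theta\in(0,1/4)$ and an integer $m\ge2$ such that, with $M'=Mm/(m-1)$,*

$$3/4\le J_+<J(2\theta,M')\le1.$$

Fix these parameters, together with numbers $J_+<J_1<J_2<J_3:=J(2\theta,M')$.

### B. A reward on a thin shell

Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[1-\theta/2,1+\theta/2]$ and vanishes outside $[1-\theta,1+\theta]$. Take $\Omega=\mathbb R^d$ and set

$$\delta=d^{-1/3},\qquad U=\frac{d\delta^2}{4},\qquad Y(x)=\frac{d-|x|^2}{d\delta},\qquad r(x)=UM\chi(Y(x)).\tag{3}$$

**Lemma 2 (Upper bound in terms of path length).** *For all sufficiently large $d$ there is $c_d<\infty$ such that, for all $T$ and $\mu$,*

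$$\log F_T(\mu)\le(T+2)e^{-UJ_2}+c_d\operatorname{Len}(\mu).$$

**Lemma 3 (Lower bound for a periodic mean).** *There is $P>0$ such that, for all sufficiently large $d$, some smooth $P$-periodic trajectory $\mu^\circ$ satisfies*

$$\log F_T(\mu^\circ)\ge\tfrac12e^{-UJ_1}\lfloor T/P\rfloor\qquad\text{for all }T.$$

*This trajectory moves along one coordinate and is zero near the multiples of $P$.*

Since $U\to\infty$, Theorem 2 follows with $a=e^{-UJ_2}$ and $b=e^{-UJ_1}/(2P)$.

### C. From rewards to obstacles

A running cost can be imitated by many additional coordinates, each of which rarely touches a distant wall. The next two lemmas control the error uniformly in the horizon.

**Lemma 4 (Uniform Poisson approximation).** *Let $z$ be one coordinate of $\varepsilon$. Fix $h>0$, $\eta\in(0,1)$ and $\rho\ge0$. Put $I_i=[(i-1)h,ih]$ and $\pi(u)=\mathbb P(\max_{I_1}|z|\ge u)$. Then $\pi$ is continuous and strictly decreasing for large $u$. For all sufficiently small $p$, all $n$, and all levels with $p\le\pi(u_i)\le(1+\rho)p$,*

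$$e^{-(1+\eta)\sum_i\pi(u_i)}\le\mathbb P\Big(\max_{I_i}|z|<u_i,\ i=1,\dots,n\Big)\le e^{-(1-\eta)\sum_i\pi(u_i)}.$$

*The upper bound remains true when a deterministic continuous function is added to $z$.*

**Lemma 5 (Stability of the exponential rate).** *Let $W,Z\ge0$ be random variables with $0<\mathbb EW<\infty$. Suppose that $W\le e^{\rho T}\mathbb EW$ and that $\mathbb Ee^{AZ}\le e^T$ for some $A\ge1$. Then*

$$\big|\log\mathbb E[We^{\pm Z}]-\log\mathbb EW\big|\le(1+\rho)T/A.$$

**Theorem 3 (Motion under pure collision avoidance).** *Under Assumption 1, for every sufficiently large $d$ there is a connected open set $\Omega\subset\mathbb R^d$ such that the environment $(\Omega,0)$ rewards motion. The periodic trajectory is itself collision-free.*

This example does not depend on the power parameter $N$.

### D. Consequences for standard kernels

**Corollary 1 (Exact thresholds).** *Rest is optimal in every dimension and every static environment for the Matérn kernel if and only if $\nu\le1/2$. The same holds for $e^{-|t|^\alpha}$, $0<\alpha\le2$, if and only if $\alpha\le1$. Both equivalences remain true if only environments with $r=0$ are allowed.*

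**Corollary 2 (Small motion penalties).** *Take the squared exponential kernel and the environment of Theorem 3. Subtract $\omega\int_0^T(|\xi'|+|\xi'''|)\,dt$ from $f$, and restrict to $C^3$ means. For all sufficiently small $\omega>0$, the bounds (2) still hold with some $a<b$.*

In Corollary 2, the maximizers of the unsmoothed objective are exactly the feasible constant trajectories. The preference for motion therefore comes entirely from the smoothing.

*Remark (Size of the gap).* The surrogate factorizes over Cartesian products of environments with additive rewards. Taking $q$ copies multiplies $b-a$ by $q$, so the gap in Theorems 2 and 3 can be made arbitrarily large by increasing the dimension.

## VI. Discussion and Limitations

The results separate two properties of a kernel: the regularity of the updates it generates, and the economy of the trajectories it ranks highest. Our periodic trajectories are smooth, but their motion is unnecessary for the original objective. By (2), an iteration started at $\mu^\circ$ that never decreases the surrogate keeps a path length proportional to the horizon. This is consistent with Theorem 1 of [1], which fixes the horizon, assumes a unique optimizer, and takes $N$ large.

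The main limitation is the dimension. The compactness argument in Lemma 1 gives no explicit threshold, and we do not show that the effect occurs for a seven-joint arm. We study the exact continuous-time surrogate with stationary noise that is not pinned at the endpoints. We report no experiments, and we do not claim that a Monte-Carlo optimizer started at rest will discover the periodic motion. Beyond the families in Table I, some kernels satisfy neither of our hypotheses, and their classification remains open.

## VII. Conclusion

Gaussian smoothing in trajectory space can make persistent motion preferable in an environment where nothing changes. Completely monotone kernels exclude this at the level of exponential rates. Every kernel satisfying Assumption 1 allows it in sufficiently high dimension, even for pure collision avoidance. In the Matérn and powered exponential families, the transition occurs exactly at Brownian regularity.

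## Supplementary Appendix: Proofs

### Proof of Theorem 1

For bounded measurable functions $G,G'$ of a path on $[0,\infty)$, define

$$(G,G')=\mathbb E\big[G(\varepsilon(-\cdot))\,G'(\varepsilon)\big].$$

This form is symmetric because the law of $\varepsilon$ is invariant under time reversal. We first show that it is nonnegative.

Fix finitely many times $t_i\ge0$, and let $K=(k(t_i-t_j))$ and $H=(k(t_i+t_j))$. Complete monotonicity gives $H\succeq0$. Also $K-H\succeq0$, since it is the covariance of one coordinate of $(\varepsilon(t_i)-\varepsilon(-t_i))/\sqrt2$. Hence the vectors $(\varepsilon(t_i))$ and $(\varepsilon(-t_i))$ have the joint law of $(Z+Z',Z+Z'')$, where $Z,Z',Z''$ are independent Gaussian vectors with covariances $H,K-H,K-H$ in each coordinate. If $G$ depends only on these times, then

$$(G,G)=\mathbb E\big[\mathbb E[G(Z+Z')\mid Z]^2\big]\ge0.$$

Approximation in $L^2$ extends this to all $G$. Write $\|G\|_*=(G,G)^{1/2}$.

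Let $W_{x,h}$ be the weight $e^{f(x+\varepsilon)}$ on the horizon $[0,h]$, and define $A_{x,h}G=W_{x,h}\,G(\varepsilon(h+\cdot))$. Reflecting time about $h/2$ shows that $A=A_{x,h}$ is symmetric for the form. Therefore $\|AG\|_*^2\le\|G\|_*\|A^2G\|_*$. Iterating, and using $A^q=A_{x,qh}$, we obtain for $q=2^j$

$$\|AG\|_*\le\|G\|_*^{1-1/q}\|A^qG\|_*^{1/q},\qquad \|A^qG\|_*^2\le\|G\|_\infty^2F_{2qh}(x).$$

Letting $q\to\infty$ gives $\|A_{x,h}G\|_*\le e^{h\Lambda(x)}\|G\|_*$.

Given $\mu$, take $h=T/n$ and $x_i=\mu(ih)$. Then

$$(1,A_{x_0,h}\cdots A_{x_{n-1},h}1)\le e^{T\Lambda_{\rm rest}}.$$

The left side is the expected product of the weights of the $n$ constant pieces. If $\mu+\varepsilon$ stays in the open set $\Omega$, it has positive distance from the complement. The product then converges to $e^{f(\mu+\varepsilon)}$ as $n\to\infty$. Fatou's lemma gives $F_T(\mu)\le e^{T\Lambda_{\rm rest}}$.

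Finally, Cauchy–Schwarz gives $F_{s+t}(x)^2\le F_{2s}(x)F_{2t}(x)$. Thus $T\mapsto\log F_T(x)$ is midpoint convex and locally bounded above. It is therefore convex or identically $-\infty$, and $T^{-1}\log F_T(x)$ has a limit. ∎

### Proof of Lemma 1

Write $\kappa_t=\kappa(\cdot-t)$ and $\gamma(h)=\sup_{|t|\le h}(1-\kappa(t))$, so that $\gamma(h)=o(h)$. Every $y\in\mathcal K$ vanishes at infinity and satisfies

$$|y(t)|\le\|y\|,\qquad|y(t)-y(s)|\le\|y\|\sqrt{2\gamma(|t-s|)},\qquad\int y^2\le\|\kappa\|_1\|y\|^2.\tag{A.1}$$

The last bound follows from $\int y\phi=\langle y,\kappa*\phi\rangle\le\|y\|\,\|\kappa\|_1^{1/2}\|\phi\|_2$ for continuous compactly supported $\phi$. It implies $M|\{y\ge1\}|\le\|y\|^2/4$, and so $J_+\ge3/4$. The choice $y=\kappa_0$ shows that both infima are at most one.

Suppose that the strict inequality fails for all $\theta$ and $m$. After translations, there are $\theta_j\to0$, $M_j\to M$ and $y_j\in\mathcal K$ with

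$$y_j(0)\ge1-\theta_j,\qquad\|y_j\|^2-M_j|\{|y_j-1|\le\theta_j\}|\le J_++1/j.$$

By (A.1), $\limsup\|y_j\|^2\le4/3$. If $y_j(t)\ge1-\theta_j$, pairing $y_j$ with $\kappa_0+\kappa_t$ gives

$$4(1-\theta_j)^2\le\|y_j\|^2(2+2\kappa(t)).$$

For large $j$ this forces $\kappa(t)\ge1/4$, so the sets $\{|y_j-1|\le\theta_j\}$ lie in one compact set.

Pass to a weakly convergent subsequence with limit $y$. The convergence is also pointwise, so $y(0)\ge1$. Lower semicontinuity of the norm and the reverse Fatou lemma give

$$\|y\|^2-M|\{y=1\}|\le J_+\le\|y\|^2-M|\{y\ge1\}|.$$

The open set $\{y>1\}$ is therefore null, hence empty. Thus $y\le1$, the function $y$ attains $J_+$, and $E=\{y=1\}$ is nonempty and compact. In particular, $y$ has minimal norm among functions that are at least one on $E$.

If $z\in\mathcal K$ and $|z|\le B$, then $y+s(By-z)\ge1$ on $E$ for all $s\ge0$. Minimality gives $\langle y,z\rangle\le B\|y\|^2$. Let $t_0=\max E$ and $0\le s\le h$, and take

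$$z=2\kappa_{t_0}-\kappa_{t_0+s}-\kappa_{t_0-s}.$$

The spectral representation of $\kappa$ gives $|z|\le2(1-\kappa(s))\le2\gamma(h)$. Since $y(t_0)=1$ and $y(t_0-s)\le1$, we obtain

$$y(t_0+s)\ge1-\eta,\qquad\eta:=2\gamma(h)\|y\|^2=o(h).$$

Hence $y/(1-\eta)\ge1$ on $E\cup[t_0,t_0+h]$, a set of measure $|E|+h$. Using this function in the definition of $J_+$ yields $J_+\le J_++o(h)-Mh$, which is false for small $h$. ∎

### Proof of Lemma 2

Put $\eta=(J_3-J_2)/3$. All parameters below are fixed before $d$. Implied constants do not depend on $d$, $T$, the mean, or the finite sets of times.

**Step 1: Dual coefficients in one block.** Let $L\ge1$ and $B=(m-1)L$. Choose $A$ with $\int_{|t|>A}\kappa\le\theta\|\kappa\|_1/2$, and set

$$y_0=\|\kappa\|_1^{-1}\int_{-A}^{B+A}\kappa_s\,ds.$$

Then $|y_0-1|\le\theta/2$ on $[0,B]$, and $\|y_0\|^2\le(B+2A)/\|\kappa\|_1$.

For a nonempty finite set $\tau\subset[0,B]$, let $y_\tau$ minimize the norm subject to $|y(t)-1|\le\theta$ for $t\in\tau$. Then $1-\theta\le\|y_\tau\|\le\|y_0\|$. The Kuhn–Tucker conditions for these finitely many linear constraints give $y_\tau=\sum_{t\in\tau}\lambda_t\kappa_t$, with $y_\tau(t)=1-\theta\operatorname{sgn}\lambda_t$ whenever $\lambda_t\ne0$. Hence

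$$\|y_\tau\|^2=\sum\lambda_t-\theta\sum|\lambda_t|.\tag{A.2}$$

Moreover,

$$\|y_0\|^2\ge\langle y_0,y_\tau\rangle\ge\sum\lambda_t-\frac\theta2\sum|\lambda_t|\ge\frac\theta2\sum|\lambda_t|.$$

Consequently,

$$\sum\lambda_t\ge\frac12,\qquad\sum|\lambda_t|\le V:=\frac{2(B+2A)}{\theta\|\kappa\|_1}.\tag{A.3}$$

Since $V=O(L)$ and $\beta>1$, we can fix $L$ so large that

$$2V^2\sum_{i\ge1}\sup_{|t|\ge iL}\kappa(t)\le\eta.\tag{A.4}$$

Partition $[0,B]$ into $n_0$ cells of a common length $h$ with $\|y_0\|\sqrt{2\gamma(h)}\le\theta$. By (A.1), $|y_\tau-1|\le2\theta$ on every cell that meets $\tau$. If $\tau$ has at most one point in each cell, the definition of $J_3$ gives

$$\|y_\tau\|^2\ge J_3+M'h\,\#\tau.\tag{A.5}$$

**Step 2: A joint probability bound.** Consider a sequence of translates of $[0,B]$ with period $mL$, each partitioned as above. Blocks that are $i$ places apart have distance at least $iL$. On block $i$, let $X(t)=x_i+\varepsilon(t)$, where $x_i\in\mathbb R^d$ is arbitrary. Call $t$ a *hit* if $|Y(X(t))-1|\le\theta$.

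Let $\tau$ be a finite set with at most one point per cell. Suppose it meets $q$ blocks, in the sets $\tau_i$, and concatenate their coefficients $\lambda_t$. Define

$$D=\operatorname{diag}(\lambda_t),\qquad K=(k(t-s))_{t,s\in\tau},\qquad G=K^{1/2}DK^{1/2}.$$

The decay of $k$ bounds the absolute row sums of $K$, so these three matrices have operator norm $O(1)$. We have $\operatorname{tr}G=\sum\lambda_t$, and (A.4) gives

$$\operatorname{tr}G^2=\sum_{t,s}\lambda_t\lambda_s\kappa(t-s)\le\sum_i\|y_{\tau_i}\|^2+q\eta.$$

Let $v_l\in\mathbb R^\tau$ list the $l$th coordinates of the means. For large $d$, Gaussian integration gives

$$\begin{aligned}\log\mathbb E\exp\Big(2U\sum_t\lambda_tY(X(t))\Big)={}&\frac d2\operatorname{tr}\big[\delta G-\log(I+\delta G)\big]\\&-\frac\delta2\sum_{l=1}^d\Big[v_l^\top Dv_l-\delta\,v_l^\top DK^{1/2}(I+\delta G)^{-1}K^{1/2}Dv_l\Big].\end{aligned}$$

By (A.3), $\sum_lv_l^\top Dv_l\ge\frac12\sum_i|x_i|^2$ and $\sum_l|Dv_l|^2\le V^2\sum_i|x_i|^2$, where $i$ runs over the $q$ blocks. The second line is therefore nonpositive for large $d$, uniformly in the means. The trace term equals $U(1+O(\delta))\operatorname{tr}G^2$.

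If every point of $\tau$ is a hit, then (A.2) gives $\sum_t\lambda_tY(X(t))\ge\sum_i\|y_{\tau_i}\|^2$. Markov's inequality, the bound $\|y_{\tau_i}\|\le\|y_0\|$, and (A.5) now give, for large $d$,

$$\mathbb P(\text{all points of }\tau\text{ are hits})\le e^{-U\sum_i(\|y_{\tau_i}\|^2-2\eta)}\le e^{-Uq(J_2+\eta)-UM'h\#\tau}.\tag{A.6}$$

**Step 3: Summation.** Let $\mathcal B$ be a union of $n$ of these blocks. The quantity $\frac m{m-1}\int_{\mathcal B}r(X)$ is at most $UM'$ times the measure of the set of hits in $\mathcal B$. Choose an independent uniform point in each cell. By Jensen's inequality in these points,

$$\mathbb E\exp\Big(\frac m{m-1}\int_{\mathcal B}r(X)\Big)\le\mathbb E\sum_\tau e^{UM'h\#\tau}\,\mathbf 1\{\text{all points of }\tau\text{ are hits}\},$$

where $\tau$ ranges over all subsets of the chosen points. By (A.6), for large $d$ the right side is at most

$$\big(1+2^{n_0}e^{-U(J_2+\eta)}\big)^n\le\exp\big(ne^{-UJ_2}\big).\tag{A.7}$$

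For $j=0,\dots,m-1$, put $\mathcal B_j=\bigcup_{i\in\mathbb Z}([0,B]+jL+imL)$. Almost every time belongs to exactly $m-1$ of these sets. Hölder's inequality gives

$$F_T(\mu)\le\prod_{j=0}^{m-1}\Big[\mathbb E\exp\Big(\frac m{m-1}\int_{\mathcal B_j\cap[0,T]}r(\mu+\varepsilon)\Big)\Big]^{1/m}.$$

At most $T+2$ blocks of $\mathcal B_j$ meet $[0,T]$. On each of them, replace $\mu$ by one of its values there. This changes the exponent by at most $2B\operatorname{Lip}(r)\operatorname{Len}(\mu)$. Since $r\ge0$, we may extend the integral to the whole blocks and apply (A.7). The lemma follows with $c_d=2B\operatorname{Lip}(r)$. ∎

### Proof of Lemma 3

Take $\tilde y$ admissible for $J_+$ with value below $J_1$. For small $s>0$, the set $E=\{\tilde y\ge1-s\}$ is compact and has positive measure, and $\tilde y/(1-2s)>1$ on it. Approximating this last function in norm, we obtain a finite sum $y=\sum_j\lambda_j\kappa_{s_j}$ and $\eta>0$ such that

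$$y\ge1\text{ on }E,\qquad\|y\|^2-M|E|+2\eta\le J_1.$$

Choose $\phi\in C_c^\infty(\mathbb R)$ with $|\phi^2-(y-1)|\le\theta/8$ on $E$. Take $P$ so large that $E$, the points $s_j$, and the support of $\phi$ lie in $(-P/2,P/2)$. With $t_i=(i-\frac12)P$, define

$$\mu^\circ(t)=\sqrt{d\delta}\,\sum_{i\in\mathbb Z}\phi(t-t_i)\,e_1,\qquad X=\mu^\circ+\varepsilon.$$

For $S\subset\{1,\dots,\lfloor T/P\rfloor\}$, put $y_S=\sum_{i\in S}y(\cdot-t_i)$. By the decay of $\kappa$, we can enlarge $P$, independently of $S$ and $d$, so that

$$\|y_S\|^2\le(\|y\|^2+\eta)\,\#S,\qquad|y_S(t)-y(t-t_i)|\le\theta/8\quad(i\in S,\ t\in E+t_i).$$

Write $y_S=\sum_{s\in\tau}\lambda_s\kappa_s$ and define $D,K,G$ as in the preceding proof. Their operator norms are bounded uniformly in $S$. So are the Euclidean norms of the vectors $\mathbf k_t=(k(t-s))_{s\in\tau}$.

For large $d$, let $Q$ be the probability law with density proportional to $\exp(-\frac\delta2\sum_s\lambda_s|\varepsilon(s)|^2)$. Under $Q$, the coordinates remain independent and identically distributed centered Gaussian processes. Their variance is

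$$v(t)=1-\delta\,\mathbf k_t^\top(I+\delta DK)^{-1}D\,\mathbf k_t=1-\delta y_S(t)+O(\delta^2).$$

The relative entropy is

$$\operatorname{KL}(Q\|\mathbb P)=\frac d2\operatorname{tr}\big[\log(I+\delta G)-\delta G(I+\delta G)^{-1}\big]=U(1+O(\delta))\|y_S\|^2.$$

Let $i\in S$ and $t\in E+t_i$. Under $Q$, the variable $Y(X(t))$ has mean $y_S(t)-\phi(t-t_i)^2+O(\delta)$, which is within $\theta/4+O(\delta)$ of one. Its variance is

$$\frac{2d\,v(t)^2+4v(t)|\mu^\circ(t)|^2}{(d\delta)^2}=O(1/U).$$

Put $R_i=\int_{E+t_i}r(X)$ and $R=UM|E|$. Then $0\le R_i\le R$, and Chebyshev's inequality gives $\mathbb E_Q[R_i/R]\ge1-O(1/U)$.

The function $\psi(x)=\log(e^x-1+e^{-U})$ is concave on $[0,R]$. It satisfies $\psi(0)=-U$, and $\psi(R)\ge R-1$ for large $d$. Bounding it below by its chord gives $\mathbb E_Q\psi(R_i)\ge R-O(1)$. By Jensen's inequality, for large $d$ and uniformly in $S$,

$$\log\mathbb E\prod_{i\in S}e^{\psi(R_i)}\ge\sum_{i\in S}\mathbb E_Q\psi(R_i)-\operatorname{KL}(Q\|\mathbb P)\ge-UJ_1\,\#S.$$

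Finally, $r\ge0$ and $e^{R_i}=1-e^{-U}+e^{\psi(R_i)}$. Expanding the product over subsets $S$ yields

$$F_T(\mu^\circ)\ge\mathbb E\prod_{i=1}^{\lfloor T/P\rfloor}e^{R_i}\ge\big(1-e^{-U}+e^{-UJ_1}\big)^{\lfloor T/P\rfloor}.$$

Since $0<J_1<1$, the logarithm of the base is at least $\frac12e^{-UJ_1}$ for large $d$. ∎

### Proof of Lemma 4

By (G3), the function $g(u)=\Phi^{-1}(\mathbb P(\max_{I_1}|z|\le u))$ is concave. It is nondecreasing and unbounded, and $g(u)\le u$. For large $u$ it is therefore Lipschitz and strictly increasing. This proves the stated properties of $\pi=1-\Phi(g)$, and it also gives

$$\pi(u+s)\sim\pi(u)\qquad\text{when }u\to\infty,\ s\ge0,\ su\to0.\tag{A.8}$$

Concentration and the tail of $z(0)$ give $\log\pi(u)\sim-u^2/2$.

Apply (G2) on finite grids and refine the grids. Since the maxima have no atoms at the levels $u_i$, the probability in the lemma is at least $\prod_i(1-\pi(u_i))$. This proves the lower bound for small $p$.

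For the upper bound, fix an integer $\ell\ge5/\eta$, and set $u=\sqrt{2\log(1/p)}$ and $s=u^{-2}$. Then $u_i/u\to1$ uniformly as $p\to0$. Let $I_i'$ be the initial part of $I_i$ of length $(1-1/\ell)h$. Place in it a grid of $O(u^{10})$ points with mesh at most $u^{-10}$. Let $A_i$ be the event that $|z|\ge u_i+s$ somewhere on this grid.

**Single cells.** For $H(t)=\mathbb P(\max_{[0,t]}|z|\ge v)$, stationarity gives

$$H(t+t')-H(t)=\mathbb P\Big(\max_{[-t',0]}|z|\ge v,\ \max_{[0,t]}|z|<v\Big),$$

which is nonincreasing in $t$. Hence $H((1-1/\ell)h)\ge(1-1/\ell)H(h)$. By (G3) and (G4), the probability that $z$ oscillates by more than $s$ on some mesh interval of $I_i'$ is $O(u^{10}e^{-cu^6})=o(p)$. Taking $v=u_i+2s$ and using (A.8), we obtain for small $p$

$$\mathbb P(A_i)\ge(1-2/\ell)\,\pi(u_i).$$

**Pairs of cells.** If $|k(t)|=1$ for some $t\ne0$, then $|k|$ is periodic, contrary to its decay. Thus $k_*:=\sup_{|t|\ge h/\ell}|k(t)|<1$. Two standard normal variables with absolute correlation at most $k_*$ both exceed $v$ in modulus with probability at most $4e^{-v^2/(1+k_*)}$. A union bound over the grids gives $\mathbb P(A_i\cap A_j)\le p^{1+c}$ for $i\ne j$, with some $c>0$.

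**Decoupling.** Divide the cells into consecutive groups of $L$ cells. Discard the groups in one residue class modulo $\ell$, chosen to carry at most a fraction $1/\ell$ of $\sum_i\pi(u_i)$. The remaining cells form blocks of at most $\ell L$ cells, separated in time by at least $hL$.

Let $K$ be the covariance of $z$ at the retained grid points, and let $K_0$ be its block-diagonal part. Row sums give $\|K-K_0\|=O(u^{10}L^{1-\beta})$. Taking $L$ to be the integer part of a sufficiently large fixed power of $u$, we obtain $K+u^{-8}I\succeq K_0$.

Let $\mathcal S$ be the event that $|z|<u_i$ at all retained grid points, with $i$ the index of the cell. Add independent $\mathcal N(0,u^{-8})$ variables at these points. They are all at most $s$ in modulus with probability at least

$$(1-2e^{-u^4/2})^{O(nu^{10})}\ge e^{-n\,o(p)}.$$

The perturbed vector has the law of an $\mathcal N(0,K_0)$ vector plus an independent Gaussian vector. Thus (G1) gives

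$$\mathbb P(\mathcal S)\,e^{-n\,o(p)}\le\prod_{\text{blocks}}\Big(1-\mathbb P\Big(\bigcup_{i\in\text{block}}A_i\Big)\Big).$$

Since $\ell Lp^{1+c}=o(p)$, Bonferroni's inequality bounds each union probability below by $(1-3/\ell)\sum_{i\in\text{block}}\pi(u_i)$. As $\sum_i\pi(u_i)\ge np$, we conclude that

$$\mathbb P(\mathcal S)\le\exp\Big(-(1-5/\ell)\sum_{i=1}^n\pi(u_i)\Big).$$

The event in the lemma is contained in $\mathcal S$. By (G1), a deterministic shift cannot increase the probability of $\mathcal S$. ∎

### Proof of Lemma 5

Let $Q$ have density $W/\mathbb EW$. Then $\mathbb E_Qe^{AZ}\le e^{(1+\rho)T}$. Jensen's inequality gives

$$1\le\mathbb E_Qe^Z\le e^{(1+\rho)T/A},\qquad1\ge\mathbb E_Qe^{-Z}\ge(\mathbb E_Qe^Z)^{-1}.$$

Taking logarithms proves the claim. ∎

### Proof of Theorem 3

Fix a reward $r$ on $\mathbb R^{d_0}$ from Theorem 2, with surrogate $F_T$, trajectory $\mu^\circ$, and rates $a<b$. Put $\rho=\max r$ and $w=1+\rho-r$, so that $1\le w\le1+\rho$. Choose $\eta\in(0,1)$ and $A\ge1$ with

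$$\Delta:=(1+\rho)(\eta+1/A)\le(b-a)/4.$$

Let $1/h$ be a positive integer, and suppose first that $T$ is a multiple of $h$. For the noise $\varepsilon$ in these $d_0$ coordinates, set

$$Z=h\operatorname{Lip}(r)\sum_{i=1}^{T/h}\ \max_{t,s\in I_i}|\varepsilon(t)-\varepsilon(s)|.$$

By (G4), $\mathbb EZ=O(T\sqrt h)$. The variable $Z$ is the supremum of the Gaussian variables

$$h\operatorname{Lip}(r)\sum_i\langle v_i,\varepsilon(t_i)-\varepsilon(s_i)\rangle,\qquad|v_i|=1,\quad t_i,s_i\in I_i.$$

Their variances are at most

$$CTh\sum_{j\in\mathbb Z}\min\{h,(1+h|j|)^{-\beta}\}=T\,o(1)\qquad(h\to0).$$

By (G3), we can fix $h$ so small that $\mathbb Ee^{AZ}\le e^T$ for all such $T$. We also require $h\operatorname{Lip}(r)\max|(\mu^\circ)'|\le(b-a)/4$.

Let $q$ be any integer large enough for Lemma 4 to apply with $p=h/q$. Define

$$\Omega=\Big\{(x,z)\in\mathbb R^{d_0}\times\mathbb R^q:\ |z_j|<\pi^{-1}\big(hw(x)/q\big)\text{ for all }j\Big\}.$$

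This set is open and contains $\mathbb R^{d_0}\times\{0\}$. Its fibers are cubes centered at zero, so it is connected. Write $\widetilde F_T$ for the surrogate of $(\Omega,0)$.

Take a mean $(\mu,\zeta)$ and condition on $X=\mu+\varepsilon$. Let $w_i^-$ and $w_i^+$ be the minimum and maximum of $w(X)$ on $I_i$. Apply Lemma 4 to each of the $q$ independent additional coordinates. The conditional probability of avoiding collision is at most $\exp(-(1-\eta)h\sum_iw_i^-)$. If $\zeta=0$, it is at least $\exp(-(1+\eta)h\sum_iw_i^+)$. Furthermore,

$$\Big|h\sum_iw_i^\pm-\int_0^Tw(X)\Big|\le Z+h\operatorname{Lip}(r)\operatorname{Len}(\mu).$$

Lemma 5, applied with $W=\exp\int_0^Tr(X)\in[1,e^{\rho T}]$, now gives

$$\log\widetilde F_T(\mu,\zeta)\le\log F_T(\mu)-(1+\rho)T+\Delta T+h\operatorname{Lip}(r)\operatorname{Len}(\mu),$$

$$\log\widetilde F_T(\mu^\circ,0)\ge\log F_T(\mu^\circ)-(1+\rho)T-\Delta T-(b-a)T/4.$$

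Hence (2) holds for $\widetilde F_T$ with a gap of at least $(b-a)/4$. The probability of avoiding collision is nonincreasing in $T$, so the bounds extend to all $T\ge1$ after increasing $c$. Every sufficiently large dimension $d=d_0+q$ is covered. ∎

### Proof of Corollary 1

The function $e^{-t^\alpha}$ is completely monotone for $\alpha\le1$. The Matérn kernel, with unit length scale, is proportional to $|t|^\nu K_\nu(|t|)$. It is exponential for $\nu=1/2$, and for $0<\nu<1/2$ it is proportional to

$$\int_1^\infty e^{-s|t|}(s^2-1)^{-\nu-1/2}\,ds.$$

Theorem 1 applies in these cases.

For $\alpha>1$ we have $1-k(t)\sim|t|^\alpha$. For $\nu>1/2$ we have $1-k(t)=O(|t|^{\min(2\nu,2)}\log(1/|t|))$. Both kernels decay faster than any power, so Theorem 3 applies. Changing the length scale affects neither hypothesis. ∎

### Proof of Corollary 2

The penalty only decreases the surrogate, so the upper bound in (2) persists.

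For the lower bound, let $W$ be the indicator that $X=\mu^\circ+\varepsilon$ avoids collision. By (2), $W\le e^{\rho T}\mathbb EW$ for $T\ge1$, with $\rho=|b|+c$. Choose $A\ge1$ with $(1+\rho)/A<b-a$, and put $Z=\omega\int_0^T(|X'|+|X'''|)$.

The variable $\int_0^T(|\varepsilon'|+|\varepsilon'''|)$ has mean $O(T)$. It is a supremum of centered Gaussian variables with variances $O(T)$, because $k''$ and $k^{(6)}$ are integrable. The derivatives of $\mu^\circ$ are bounded, so (G3) gives

$$\log\mathbb Ee^{AZ}\le C(A\omega+A^2\omega^2)\,T\le T$$

for all sufficiently small $\omega$. By Lemma 5, the lower bound in (2) holds with $b$ replaced by $b-(1+\rho)/A>a$. ∎
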